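\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dLS}{\delta_{\mathrm{LS}}}
\newcommand{\dT}{\delta_{\mathrm{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Dimension-free stability of the free logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a dimension-free stability estimate for the free logarithmic Sobolev inequality, for the non-microstates entropy and the semicircular potential. For every tuple of bounded self-adjoint operators in a tracial von Neumann algebra with finite free Fisher information, the deficit dominates a transport cost to the translates of a free semicircular family. The cost is quadratic at short distances and logarithmic at long distances. This strengthens the deficit estimate of Fathi and Nelson, and its Gaussian analogue is false. For tuples of finite entropy we obtain a similar estimate for the free Talagrand inequality, with a quadratic-then-linear cost. Examples show that none of these growth rates can be improved.
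\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Logarithmic Sobolev and transport inequalities}

The inequalities of Talagrand \cite{Tal96} and Gross \cite{Gr75} compare the Wasserstein distance, the entropy and the Fisher information of a probability measure $\nu$ on $\R^n$, relative to the standard Gaussian measure $\gamma$:
\[
W_2(\nu,\gamma)^2\le 2H_\gamma(\nu)\le I_\gamma(\nu).
\]
The constants do not depend on $n$, and equality holds exactly for the translates of $\gamma$ (see \cite{Car91,FIL16}).

Both inequalities have free counterparts. Let $X=(x_1,\dots,x_n)$ be a tuple of self-adjoint elements of a tracial von Neumann algebra $(M,\tau)$, and let $S$ be a standard free semicircular $n$-tuple. Write $H(X)$ and $I(X)$ for the non-microstates free entropy and the free Fisher information of $X$ relative to $S$. Then
\[
W_2(X,S)^2\le 2H(X)\le I(X).
\]
The free logarithmic Sobolev inequality (LSI) on the right is due to Biane and Speicher \cite{BS01}; see \cite[Corollary 2.3]{FN17} for several variables. The inequality on the left is due to Biane and Voiculescu \cite{BV01} for $n=1$ and to Dabrowski \cite{Dab10b} in general. We study the deficits
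\[
\dLS(X):=I(X)-2H(X),\qquad \dT(X):=2H(X)-W_2(X,S)^2 .
\]

\subsection*{Deficit estimates}

Fathi and Nelson \cite{FN17} draw attention to the problem of bounding the Gaussian LSI deficit by a simple distance, for all measures and with good behavior in high dimension. The estimates of \cite{BGRS14,FIL16} require a variance bound or a Poincar\'e inequality. Dolbeault, Esteban, Figalli, Frank and Loss \cite{DEFFL} have since proved a dimension-free estimate for a bounded distance, the $L^2$ distance between square roots of densities. An unbounded transport cost cannot be controlled: a mixture of two translates of $\gamma$ has bounded deficit, however far apart they are \cite[Proposition 5]{ELS20}. For Talagrand's inequality, a quadratic-then-linear cost was obtained in \cite{BK08} for $n=1$ and in \cite{CE17} in all dimensions.

In the free case, Fathi and Nelson proved \cite[Theorem 6.1]{FN17}
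\begin{equation}\label{FN}
\dLS(X)\ge n(\rho-1-\log\rho),\qquad \rho=\Phi^*(X)/n,
\end{equation}
where $\Phi^*$ is the free Fisher information. The right-hand side vanishes on a suitable dilation of any tuple with $\Phi^*(X)<\infty$. It also tends to zero when free semicircular coordinates are appended, although this does not change the deficit. We know of no other multivariate deficit estimate for the free LSI that holds without extra hypotheses. Related work includes the one-variable transport proofs of \cite{LP09}, the equality cases of a symmetrized transport inequality \cite{Die24}, and rigidity for the free Poincar\'e inequality under a curvature condition \cite{Die26}.

\subsection*{Dimension-free stability in the free case}

For a self-adjoint tuple $Z$, put
\[
|Z|^2=\sum_j z_j^2,\qquad |dZ|^2=\sum_j (z_j\otimes 1-1\otimes z_j^{op})^2 .
\]
The second quantity is invariant under translations of $Z$. Suppose that $X$ has conjugate variables $\Xi$. Our main estimate (Theorem \ref{main}) is
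\begin{equation}\label{intro1}
\dLS(X)\ge(\tau\otimes\tau^{op})\log\Big(1+\frac{|d(X-\Xi)|^2}{8e}\Big).
\end{equation}
After a dilation, such a term can be added to the right-hand side of \eqref{FN} (Corollary \ref{corFN}). We then construct a standard free semicircular tuple $S$, in a larger algebra, and a vector $b\in\R^n$ such that
\begin{equation}\label{intro2}
\dLS(X)\ge(\tau\otimes\tau^{op})\log\Big(1+\frac{|d(X-S)|^2}{200}\Big)\ge \frac1{8000}\,\tau\log\big(1+|X-S-b|^2\big)
\end{equation}
(Theorem \ref{coupling} and Corollary \ref{simple}). No variance, norm or curvature bound enters. This solves the free version of the problem above, with an unbounded cost. Whenever $H(X)<\infty$, the same $S$ satisfies (Theorem \ref{talagrand})
\begin{equation}\label{intro3}
\dT(X)\ge\frac1{21}\,\tau\min\big(|X-\tau(X)-S|^2,\ |X-\tau(X)-S|\big).
\end{equation}

These estimates mark the limit of what the deficits control (Theorem \ref{sharp}). Any nondecreasing cost $\phi(r)$ that can replace $\log(1+cr^2)$ in \eqref{intro1}, or in the first inequality of \eqref{intro2}, satisfies $\phi(r)\le 2\log(r+9)$. So the logarithm and the constant $1$ in front of it are optimal, for each $n$. The linear growth in \eqref{intro3} and the quadratic behavior at the origin are optimal as well. We do not claim that the other numerical constants are.

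\subsection*{Methods}

The difference with the Gaussian case comes from the logarithmic repulsion between distant parts of the spectrum. To detect it, we prove a Poincar\'e-type inequality with a truncated left-hand side (Lemma \ref{key}), and integrate it over all scales along the Ornstein--Uhlenbeck flow. Its proof starts from identity \eqref{df} below, which underlies Voiculescu's free Poincar\'e inequality and the Stein kernel of C\'ebron, Fathi and Mai \cite{CFM20}. It also uses a cancellation of second derivatives of the kind found by Dabrowski \cite{Dab10a}. The passage to the flow adapts the Stein kernel computation of \cite[Lemma 2.4]{FN17}.

The coupling comes from a free version of the F\"ollmer process, whose classical version is used in \cite{Leh13,ELS20,Mik21}. It is a time reversal of free Brownian motion, as in \cite{BCG03,Dab14}, and we prove the properties we need.

\section{Definitions and Notation}

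Throughout, $(M,\tau)$ is a von Neumann algebra with a faithful normal tracial state, which we enlarge when needed, and $X\in M^n$ is self-adjoint. A \emph{semicircular tuple} consists of $n$ free semicircular elements of mean $0$ and variance $1$. The distance $W_2(X,X')$ is the infimum of $\|X-X'\|_2$ over all joint tracial realizations of the two laws. It satisfies the triangle inequality \cite{BV01}.

\subsection{Norms and trace inequalities}

We write $\tau_2=\tau\otimes\tau^{op}$. For tuples, $\|Z\|_2^2=\sum_j\|z_j\|_2^2$. For rectangular matrices over $L^2(M\bar\otimes M^{op})$ we use $\ip AB=\tau_2\Tr(B^*A)$ and the associated norm $\|\cdot\|_2$.

For $z\in L^2(M)$ let $dz=z\otimes1-1\otimes z^{op}$. For a tuple, $dZ$ is the column $(dz_j)_j$. Thus $|dZ|^2=(dZ)^*dZ$ and $\|dZ\|_2^2=2\|Z-\tau(Z)\|_2^2\le2\|Z\|_2^2$.

We use the following standard facts \cite{FK86,Pet85}. If $0\le A\le B$ and $\phi$ is nondecreasing, then $\tau\phi(A)\le\tau\phi(B)$. If $\phi$ is convex, then $A\mapsto\tau\phi(A)$ is convex on self-adjoint operators and decreases under trace-preserving conditional expectations. Finally, for $A\ge0$,
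\begin{equation}\label{var}
\tau\Big(\frac A{1+A}\Big)\le\|1-w\|_2^2+\tau(w^*Aw),
\end{equation}
provided that $A\in L^1$ and $w$ is bounded, or that $A$ is bounded and $w\in L^2$. This follows by expanding $\|(1+A)^{1/2}w-(1+A)^{-1/2}\|_2^2\ge0$.

\subsection{Derivations and conjugate variables}

The free difference quotient of a monomial is $\partial_jp=\sum_{p=ax_jb}a\otimes b^{op}$. For a tuple $f$ of polynomials, $\J f=(\partial_jf_i)_{i,j}$. A telescoping sum gives
\begin{equation}\label{df}
df=\J f\cdot dX .
\end{equation}
The conjugate variables $\Xi=(\xi_1,\dots,\xi_n)\in L^2(W^*(X))^n$, if they exist, are the self-adjoint elements with
\begin{equation}\label{conj}
\tau(\xi_jp)=\tau_2(\partial_jp)\qquad\text{for all polynomials }p\text{ in }X.
\end{equation}
In that case $X$ satisfies no algebraic relation \cite{MSW17}, so that $\partial_j$ is well defined on $\A=\C\langle X\rangle$. One sets $\Phi^*(X)=\|\Xi\|_2^2$, and $\Phi^*(X)=\infty$ if $\Xi$ does not exist. With $S$ a semicircular tuple free from $X$,
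\[
\chi^*(X)=\frac12\int_0^\infty\Big(\frac n{1+u}-\Phi^*(X+\sqrt uS)\Big)du+\frac n2\log(2\pi e).
\]
We need the following results of Voiculescu \cite[Sections 3, 6 and 7]{Voi98}.
\begin{itemize}
\item[(V1)] A semicircular tuple is its own conjugate system. If $X,X'$ are free, with conjugate variables $\Xi,\Xi'$, then $(X,X')$ has conjugate variables $(\Xi,\Xi')$. Both $\Phi^*$ and $\chi^*$ are additive for free tuples.
\item[(V2)] For $u>0$, the conjugate variables of $X+\sqrt uS$ are $u^{-1/2}\E(S)$, where $\E$ is the conditional expectation onto $W^*(X+\sqrt uS)$. They equal $\E(\Xi)$ if $\Xi$ exists.
\item[(V3)] For $a>0$ and $b\in\R^n$, the conjugate variables of $aX+b$ are $\Xi/a$, and $\chi^*(aX+b)=\chi^*(X)+n\log a$.
\end{itemize}

\subsection{Relative entropy along the Ornstein--Uhlenbeck flow}

Set
\[
H(X)=\tfrac12(\|X\|_2^2-n)+\chi^*(S)-\chi^*(X),\qquad I(X)=\|X-\Xi\|_2^2 .
\]
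In the notation of \cite{FN17}, these are $\chi^*(X\mid V_1)-\chi^*(S\mid V_1)$ and $\Phi^*(X\mid V_1)$. The potentials $V_\rho$ reduce to $V_1$ by dilation. Since $\ip X\Xi=n$, we have $I(X)=\Phi^*(X)-2n+\|X\|_2^2$, and so
\begin{equation}\label{deficit}
\dLS(X)=\Phi^*(X)-n+2\big(\chi^*(X)-\chi^*(S)\big).
\end{equation}

For $0<t<1$ let $Y_t=\sqrt tX+\sqrt{1-t}\,S$. Let $\Xi_t$ be its conjugate variables and $\E_t$ the conditional expectation onto $W^*(Y_t)$. Put
\[
m(t)=I(Y_t)/t .
\]
We have $I(Y_t)=\Phi^*(Y_t)-n+t(\|X\|_2^2-n)$. The substitution $t=1/(1+u)$ in the definition of $\chi^*$ therefore gives de Bruijn's formula (compare \cite[Lemma 2.1]{FN17}):
\begin{equation}\label{bruijn}
2H(X)=\int_0^1m(t)\,dt .
\end{equation}
By (V2), $\Xi_t=(1-t)^{-1/2}\E_tS$. Hence $Y_t=\sqrt t\,\E_tX+(1-t)\Xi_t$, that is,
\begin{equation}\label{score}
t^{-1/2}(Y_t-\Xi_t)=\E_tX-\sqrt t\,\Xi_t .
\end{equation}
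If $\Xi$ exists, the right-hand side is $\E_tv$, where $v=X-\Xi$. In that case
\begin{equation}\label{mmse}
I(X)-m(t)=\|v-\E_tv\|_2^2,\qquad \dLS(X)=\int_0^1\big(I(X)-m(t)\big)\,dt .
\end{equation}

\section{A Dimension-Free Bound on the Deficit}

In this section $\Phi^*(X)<\infty$, and we write $v=X-\Xi$ and $D=|dv|^2$. The operator $D$ is in $L^1(M\bar\otimes M^{op})$.

\subsection{A truncated Poincar\'e inequality}

\begin{lem}\label{ibp}
Let $f\in\A^n$ be self-adjoint and let $\lambda>0$. Put $C=df$ and $U=\lambda C(1+\lambda C^*C)^{-1}$. Then
\[
|\ip{\J f\cdot d\Xi}{U}|\le2\lambda\|\J f\|_2^2 .
\]
\end{lem}

\begin{proof}
Let $L_j=(\tau\otimes\id)\partial_j$ and $R_j=(\id\otimes\tau)\partial_j$. For $a,b\in\A$ and a monomial $g$,
\[
\tau_2\big((a\otimes b^{op})\,\partial_jg\,d\xi_j\big)=\sum_{g=g'x_jg''}\big[\tau(ag'\xi_j)\tau(g''b)-\tau(ag')\tau(\xi_jg''b)\big].
\]
Apply \eqref{conj} to $\tau(ag'\xi_j)$ and to $\tau(\xi_jg''b)$. The terms in which $\partial_j$ falls on $g'$, and those in which it falls on $g''$, both add up to
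\[
\sum_{g=g_1x_jg_2x_jg_3}\tau(ag_1)\tau(g_2)\tau(g_3b),
\]
and so they cancel. What remains is $\sum[\tau(L_j(a)g')\tau(g''b)-\tau(ag')\tau(g''R_j(b))]$. By linearity, for all $g\in\A$ and $V\in\A\otimes\A^{op}$,
\[
\tau_2(V\,\partial_jg\,d\xi_j)=\tau_2\big([(L_j\otimes\id)V-(\id\otimes R_j)V]\,\partial_jg\big).
\]
Partial traces are contractions on $L^2$. Thus, for any column $V=(V_i)$ over $\A\otimes\A^{op}$,
\begin{equation}\label{CS}
|\ip{\J f\cdot d\Xi}{V}|\le\|\J f\|_2\Big[\Big(\sum_{i,j}\|(\partial_j\otimes\id)V_i^*\|_2^2\Big)^{1/2}+\Big(\sum_{i,j}\|(\id\otimes\partial_j)V_i^*\|_2^2\Big)^{1/2}\Big].
\end{equation}

Let $q$ be an odd real polynomial. Define $V$ by
\[
\widehat C=\begin{pmatrix}0&C\\C^*&0\end{pmatrix},\qquad q(\widehat C)=\begin{pmatrix}0&V\\V^*&0\end{pmatrix}.
\]
The map $\nabla=\partial_j\otimes\id$ is a derivation of $\A\otimes\A^{op}$ into the Hilbert bimodule $L^2(M)\otimes L^2(M)\otimes L^2(M^{op})$. Here $\A$ acts on the left of the first leg and on the right of the second, and $\A^{op}$ acts on both sides of the third. Extend $\nabla$ entrywise to matrices. Left and right multiplication by $\widehat C$ are commuting self-adjoint operators $\ell,r$ of norm at most $\|C\|$, and
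\[
\nabla q(\widehat C)=\frac{q(\ell)-q(r)}{\ell-r}\,\nabla\widehat C ,
\]
where the quotient is a polynomial in $\ell$ and $r$. Hence $\|\nabla q(\widehat C)\|_2\le K\|\nabla\widehat C\|_2$, with $K=\sup_{|x|\le\|C\|}|q'(x)|$. Now $\|\nabla V_i^*\|_2=\|\nabla V_i\|_2$ and $\nabla(df_i)=\partial_jf_i\otimes1$. So the first square root in \eqref{CS} is at most $K\|\J f\|_2$. The same argument in the other leg bounds the second.

Finally, let $q$ converge in $C^1([-\|C\|,\|C\|])$ to $\lambda x/(1+\lambda x^2)$, whose derivative is bounded by $\lambda$ in absolute value. Then $V\to U$ in norm, and the lemma follows.
\end{proof}

\begin{lem}\label{key}
For every self-adjoint $f\in\A^n$ and every $\lambda>0$,
\[
\tau_2\Big(\frac{\lambda D}{1+\lambda D}\Big)\le(1+4\lambda)\|\J f\|_2^2+4\lambda\|v-f\|_2^2 .
\]
\end{lem}

\begin{proof}
Keep the notation of Lemma \ref{ibp}, and let $T=(1+\lambda C^*C)^{-1}$. Then
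\[
U=\lambda CT,\qquad \ip CU=\tau_2(1-T),\qquad U^*U=\lambda T(1-T).
\]
By \eqref{df}, $C=\J f\cdot dv+\J f\cdot d\Xi$. Pair this identity with $U$. We have $\ip{\J f\cdot dv}U=\ip{\J f}{U(dv)^*}$ and $\|U(dv)^*\|_2^2=\tau_2(U^*UD)$. Lemma \ref{ibp} thus gives
\begin{equation}\label{k1}
2\tau_2(1-T)\le(1+4\lambda)\|\J f\|_2^2+\lambda\tau_2\big(T(1-T)D\big).
\end{equation}
By \eqref{var} with $w=T$,
\[
\tau_2\Big(\frac{\lambda D}{1+\lambda D}\Big)\le\tau_2\big((1-T)^2\big)+\lambda\tau_2(T^2D).
\]
Adding \eqref{k1}, we obtain
\begin{equation}\label{k2}
\tau_2\Big(\frac{\lambda D}{1+\lambda D}\Big)\le(1+4\lambda)\|\J f\|_2^2+\lambda\tau_2(TD)-\tau_2(1-T^2).
\end{equation}
Let $F=d(v-f)$, so that $D=(C+F)^*(C+F)$. Then
\begin{align*}
\lambda\tau_2(TD)&=\tau_2(1-T)+2\operatorname{Re}\ip FU+\lambda\tau_2(TF^*F)\\
&\le\tau_2(1-T)+\lambda^{-1}\|U\|_2^2+2\lambda\|F\|_2^2=\tau_2(1-T^2)+2\lambda\|F\|_2^2 .
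\end{align*}
Insert this into \eqref{k2} and use $\|F\|_2^2\le2\|v-f\|_2^2$.
\end{proof}

\subsection{Improving the free log-Sobolev inequality}

The next lemma rests on the exchange of derivatives in $X$ and in $S$ used in \cite[Lemma 2.4]{FN17}. We write $\E_X$ for the conditional expectation onto $W^*(X)$. By freeness, it maps $\C\langle X,S\rangle$ into $\A$.

\begin{lem}\label{reverse}
Let $0<t<1$, let $g$ be a polynomial in $Y_t$, and let $f=\E_Xg$. Then
\[
\|g-f\|_2^2\ge\frac{1-t}t\sum_j\|\partial_jf\|_2^2 .
\]
\end{lem}

\begin{proof}
By (V1), $(X,S)$ has conjugate variables $(\Xi,S)$. Fix $a,b\in\A$. For $h\in\C\langle X,S\rangle$, the Leibniz rule and \eqref{conj} give
\begin{align*}
\tau_2\big((a\otimes b^{op})\partial_{x_j}h\big)&=\tau\big(h\,[b\xi_ja-bL_j(a)-R_j(b)a]\big),\\
\tau_2\big((a\otimes b^{op})\partial_{s_j}h\big)&=\tau(h\,bs_ja).
\end{align*}
The bracket lies in $L^2(W^*(X))$, so the first expression takes the same value at $h=g$ and at $h=f$. Moreover $\partial_{x_j}g=\sqrt{t/(1-t)}\,\partial_{s_j}g$. Write $(a\otimes b^{op})\#s=asb$. It follows that for all $K_j\in\A\otimes\A^{op}$,
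\[
\sum_j\ip{\partial_jf}{K_j}=\sqrt{\frac t{1-t}}\,\Big\langle g,\sum_jK_j\#s_j\Big\rangle .
\]
By freeness, $\sum_jK_j\#s_j$ is orthogonal to $W^*(X)$ and has squared norm $\sum_j\|K_j\|_2^2$. We may therefore replace $g$ by $g-f$. Take $K_j=\partial_jf$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{scale}
For $0<t<1/2$,
\[
I(X)-m(t)\ge\tau_2\bigg(\frac D{4+\frac t{1-2t}D}\bigg).
\]
\end{prop}

\begin{proof}
Let $g$ be a self-adjoint $n$-tuple of polynomials in $Y_t$, and let $f=\E_Xg$. By orthogonality and Lemma \ref{reverse},
\[
\|v-g\|_2^2=\|v-f\|_2^2+\|g-f\|_2^2\ge\|v-f\|_2^2+\frac{1-t}t\|\J f\|_2^2 .
\]
Choose $4\lambda=t/(1-2t)$, so that $(1+4\lambda)/(4\lambda)=(1-t)/t$. By Lemma \ref{key}, the right-hand side is at least $\tau_2(D/(4+4\lambda D))$. Let $g\to\E_tv$ in $L^2$ and use \eqref{mmse}.
\end{proof}

\begin{thm}\label{main}
For every $n\ge1$ and every self-adjoint $X\in M^n$ with $\Phi^*(X)<\infty$,
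\[
\dLS(X)\ge\tau_2\log\Big(1+\frac{|d(X-\Xi)|^2}{8e}\Big).
\]
\end{thm}

\begin{proof}
By \eqref{mmse} and Proposition \ref{scale}, it suffices to prove a scalar inequality. Let $y\ge0$. Substitute $w=2t/(1-2t)$ and integrate by parts:
\[
\int_0^{1/2}\frac{8y}{4+\frac{8ty}{1-2t}}\,dt=\int_0^\infty\frac y{1+wy}\,\frac{dw}{(1+w)^2}=\int_0^\infty\log(1+wy)\,\frac{2\,dw}{(1+w)^3}.
\]
The measure $2(1+w)^{-3}dw$ is a probability measure under which $\log w$ has mean $-1$. The function $x\mapsto\log(1+e^xy)$ is convex. By Jensen's inequality the integral is at least $\log(1+y/e)$. Apply this with $y=D/8$.
\end{proof}

\begin{cor}\label{corFN}
If $\rho=\Phi^*(X)/n<\infty$, then
\[
\dLS(X)\ge n(\rho-1-\log\rho)+\tau_2\log\Big(1+\frac{|d(\rho X-\Xi)|^2}{8e\rho}\Big).
\]
\end{cor}

\begin{proof}
By \eqref{deficit} and (V3), $\dLS(X)=n(\rho-1-\log\rho)+\dLS(\sqrt\rho X)$. Apply Theorem \ref{main} to $\sqrt\rho X$.
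\end{proof}

\section{Stability in Transport Cost}

In this section we only assume that $H(X)<\infty$.

\subsection{The free F\"ollmer process}

Let $(B_t)$ be an $n$-dimensional free Brownian motion, free from $X$. For $0\le t<1$ set
\[
u_t=X-\int_0^t\frac{dB_s}{1-s},\qquad X_t=B_t+\int_0^tu_s\,ds .
\]
Then $X_t=tX+\beta_t$ and $u_t=X-\beta_t/(1-t)$, where $\beta_t=(1-t)\int_0^t(1-s)^{-1}dB_s$. The process $\beta$ is semicircular, with covariance $s(1-t)$ for $s\le t$. In particular $X_t\to X_1:=X$ in norm, and we may realize $Y_t$ as $X_t/\sqrt t$.

Let $\F_t=W^*(X_s:s\le t)$ and $v_t=\E_{\F_t}u_t$. For $s\le t$, the variables $X_s-\frac stX_t=\beta_s-\frac st\beta_t$ are orthogonal to $\beta_t$. They are therefore free from $(X,\beta_t)$, and so $v_t=\E_tu_t$. By (V2) and \eqref{score},
\begin{equation}\label{vt}
v_t=\E_tX-\sqrt t\,\Xi_t=t^{-1/2}(Y_t-\Xi_t),\qquad\|v_t\|_2^2=m(t).
\end{equation}
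For $r>t$, the increment $u_r-u_t$ is centered and free from $\F_t$. Hence $(v_t)$ is an $(\F_t)$-martingale with mean $\tau(X)$. In particular $m$ is nondecreasing, and $\ip{v_t}{v_r}=m(t)$ for $t\le r$. The coordinates of $u_t$ and $v_t$ have norm at most $\max_j\|x_j\|+2\sqrt{t/(1-t)}$, which is integrable on $[0,1]$.

\begin{lem}\label{levy}
For $0\le t<r\le1$, the tuple $X_r-\int_t^rv_s\,ds$ has the same law as $X_t+B_r-B_t$.
\end{lem}

\begin{proof}
Let $A_s=X_s-\int_t^sv_{s'}\,ds'\in\F_s^n$. Its increment is
\[
A_{s+h}-A_s=B_{s+h}-B_s+\int_s^{s+h}(u_{s'}-v_{s'})\,ds' .
\]
This has zero conditional expectation onto $\F_s$. The Brownian part is free from $\F_s$ and has norm $2\sqrt h$. The integral has norm $O(h)$, locally uniformly in $s<1$. Expanding a monomial $p$ to second order, we get
\[
\tau\big(p(A_{s+h})\big)-\tau\big(p(A_s)\big)=h\sum_j\sum_{p=ax_jbx_jc}\tau\big((ca)(A_s)\big)\,\tau\big(b(A_s)\big)+O(h^{3/2}).
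\]
So the moments of $A_s$ solve a system of differential equations that is triangular in the degree. The moments of $X_t+B_s-B_t$ solve the same system with the same initial values. The two laws thus agree for $s<1$, and for $s=1$ by norm continuity.
\end{proof}

Taking $t=0$ and $r=1$, we find that
\begin{equation}\label{defS}
S:=X-Z,\qquad\text{where } Z:=\int_0^1v_t\,dt,
\end{equation}
is a semicircular tuple. For the rest of this section, $S$ denotes this tuple. It is in general not free from $X$.

Running the flow from $Y_r$ with parameter $t$ produces the law of $Y_{rt}$. So the function $m$ attached to $Y_r$ is $t\mapsto r\,m(rt)$, and
\begin{equation}\label{dr}
\dLS(Y_r)=r\,m(r)-\int_0^rm(t)\,dt .
\end{equation}

\subsection{The log-Sobolev deficit}

\begin{thm}\label{coupling}
If $H(X)<\infty$, the semicircular tuple \eqref{defS} satisfies
\[
\tau_2\log\Big(1+\frac{|d(X-S)|^2}{200}\Big)\le2H(X)-\|X-S\|_2^2 .
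\]
If moreover $\Phi^*(X)<\infty$, the right-hand side is at most $\dLS(X)$.
\end{thm}

\begin{proof}
The martingale property gives
\[
\|Z\|_2^2=2\int_0^1(1-t)m(t)\,dt,\qquad\ip Z{v_r}=\int_0^rm(t)\,dt+(1-r)m(r).
\]
Together with \eqref{bruijn} and \eqref{dr}, this yields
\begin{align}
2H(X)-\|Z\|_2^2&=\int_0^1(2t-1)\,m(t)\,dt=\int_0^1\dLS(Y_r)\,dr,\label{i1}\\
\int_0^12(1-r)\,\dLS(Y_r)\,dr&=\int_0^1(-3t^2+4t-1)\,m(t)\,dt,\label{i2}\\
\int_0^1r\,\|Z-v_r\|_2^2\,dr&=\int_0^1(3t^2-2t)\,m(t)\,dt.\label{i3}
\end{align}
If $\Phi^*(X)<\infty$, then $m\le I(X)$, and so $\dLS(Y_r)\le\dLS(X)$ by \eqref{dr} and \eqref{mmse}. The last assertion then follows from \eqref{i1}.

Let $\kappa=1/(8e)$. By \eqref{vt}, Theorem \ref{main} applied to $Y_r$ reads
\[
\tau_2\log(1+\kappa r|dv_r|^2)\le\dLS(Y_r).
\]
We have $|dZ|^2\le2|dv_r|^2+2|d(Z-v_r)|^2$. Also $\tau_2\log(1+A+A')\le\tau_2\log(1+A)+\tau_2(A')$ for $A,A'\ge0$, as one sees by differentiating along $A+sA'$. Therefore
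\[
\tau_2\log\Big(1+\frac{\kappa r}2|dZ|^2\Big)\le\dLS(Y_r)+2\kappa r\|Z-v_r\|_2^2 .
\]
Integrate against the probability measure $2(1-r)\,dr$. Since $4\kappa<1$, the right-hand side gives at most the sum of \eqref{i2} and \eqref{i3}, which equals \eqref{i1}. Under this measure $\log r$ has mean $-3/2$. By Jensen's inequality, the left-hand side gives at least $\tau_2\log(1+|dZ|^2/(16e^{5/2}))$. Finally, $16e^{5/2}<200$.
\end{proof}

To remove the tensor product we must choose a translation. The mean is not suitable for a logarithmic cost, so we use an approximate joint eigenvector.

\begin{lem}\label{center}
For every self-adjoint $Z\in M^n$ there is $b\in\R^n$ such that
\[
\tau\log(1+|Z-b|^2)\le40\,\tau_2\log(1+|dZ|^2).
\]
\end{lem}

\begin{proof}
Identify $L^2(M\bar\otimes M^{op})$ with the Hilbert--Schmidt operators on $L^2(M)$, by sending $x\otimes y^{op}$ to $\zeta\mapsto\tau(y\zeta)x$. Then $1\otimes1$ becomes the projection $P$ onto $\C1$, and left multiplication by $dz$ becomes $[z,\cdot\,]$. For $\lambda>0$ let $T_\lambda$ be the operator corresponding to $(1+\lambda|dZ|^2)^{-1}$. It is self-adjoint, because $\sum_j[z_j,[z_j,\cdot\,]]$ commutes with taking adjoints. Moreover $\|T_\lambda\|\le\|T_\lambda\|_{HS}\le1$ and
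\[
g(\lambda):=\tau_2\Big(\frac{\lambda|dZ|^2}{1+\lambda|dZ|^2}\Big)=\|T_\lambda-P\|_{HS}^2+\lambda\sum_j\|[z_j,T_\lambda]\|_{HS}^2 .
\]
The function $g$ is concave and nondecreasing, with $g(0)=0$.

Let $\lambda_0>0$ be the largest $\lambda\le1$ with $g(\lambda)\le1/16$. Then $\|T_{\lambda_0}-P\|\le1/4$. So $T_{\lambda_0}$ has a simple eigenvalue $\mu\ge3/4$, and the rest of its spectrum lies in $[-1/4,1/4]$. Let $\zeta$ be a unit eigenvector for $\mu$. It satisfies $|\ip\zeta1|=\|P\zeta\|\ge1/2$. Put $b_j=\ip{z_j\zeta}\zeta$. The vector $(z_j-b_j)\zeta$ is orthogonal to $\zeta$, and
\[
[z_j,T_{\lambda_0}]\zeta=(\mu-T_{\lambda_0})(z_j-b_j)\zeta .
\]
Thus $\lambda_0\sum_j\|(z_j-b_j)\zeta\|^2\le4g(\lambda_0)$. By concavity, the same holds with any $\lambda\le\lambda_0$ in place of $\lambda_0$.

For such $\lambda$ let $w=T_\lambda\zeta/\ip\zeta1$. We have $w-1=(T_\lambda-P)\zeta/\ip\zeta1$ and $(z_j-b_j)T_\lambda\zeta=[z_j,T_\lambda]\zeta+T_\lambda(z_j-b_j)\zeta$. So \eqref{var} gives
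\[
\tau\Big(\frac{\lambda|Z-b|^2}{1+\lambda|Z-b|^2}\Big)\le4\|T_\lambda-P\|_{HS}^2+8\lambda\sum_j\|[z_j,T_\lambda]\|_{HS}^2+32g(\lambda)\le40g(\lambda).
\]
For $\lambda_0<\lambda\le1$, the left-hand side is at most $1\le16g(\lambda)$. Now integrate against $d\lambda/\lambda$ over $(0,1)$.
\end{proof}

\begin{cor}\label{simple}
If $\Phi^*(X)<\infty$, there are a semicircular tuple $S$ and $b\in\R^n$ such that
\[
\tau\log\big(1+|X-S-b|^2\big)\le8000\,\dLS(X).
\]
In particular, there is a projection $p$ with
\[
\tau(1-p)+\|(X-S-b)p\|_2^2\le\frac{8000}{\log2}\,\dLS(X).
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{center} to $(X-S)/\sqrt{200}$, and use Theorem \ref{coupling} and $\log(1+x)\le200\log(1+x/200)$. For the second assertion take $p=1_{[0,1]}(|X-S-b|)$.
\end{proof}

\subsection{The Talagrand deficit}

The following estimate is a form of the argument of Otto and Villani \cite{OV00}. In the free case it goes back to \cite{BV01,Dab10b}. It follows quickly from Lemma \ref{levy}.

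\begin{lem}\label{OV}
We have $W_2(X,S)^2\le\int_0^1m(a^2)\,da$.
\end{lem}

\begin{proof}
Let $0\le a<b<1$, and apply Lemma \ref{levy} with $t=ab$ and $r=b^2$. The tuple $(X_t+B_r-B_t)/\sqrt r$ is the sum of $aX$ and a free semicircular part of variance $1-a^2$. It therefore has the law of $Y_{a^2}$, where $Y_0$ is semicircular. Hence
\[
W_2(Y_{b^2},Y_{a^2})\le\frac1b\int_{ab}^{b^2}\|v_s\|_2\,ds\le(b-a)\sqrt{m(b^2)}.
\]
Summing over finer and finer partitions gives $W_2(Y_{b^2},S)\le\int_0^b\sqrt{m(a^2)}\,da$. Let $b\to1$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{talagrand}
If $H(X)<\infty$, the semicircular tuple \eqref{defS} satisfies
\[
\dT(X)\ge\frac1{21}\,\tau\min\big(|Z_0|^2,|Z_0|\big),\qquad Z_0=X-\tau(X)-S .
\]
\end{thm}

\begin{proof}
By \eqref{bruijn} and Lemma \ref{OV},
\begin{align*}
\dT(X)\ge\int_0^1(2a-1)\,m(a^2)\,da&=\iint_{0<a<b<1}\big(m(b^2)-m(a^2)\big)\,da\,db\\
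&=\frac12\int_0^1\!\!\int_0^1\big(m(r)-m(w^2r)\big)\,dw\,dr .
\end{align*}
The integrand is nonnegative. For $w\le1/2$, Proposition \ref{scale} applied to $Y_r$ with $t=w^2$ gives
\[
m(r)-m(w^2r)\ge\tau_2\Big(\frac{|dv_r|^2}{4+2w^2|dv_r|^2}\Big).
\]
The integral of the right-hand side over $w\in[0,1/2]$ is $\tau_2\,\theta(|dv_r|/\sqrt8)$, where $\theta(x)=x\arctan x$.

The function $\theta$ is even and convex, and $\theta(0)=0$. For a column $C$, with $\widehat C$ as in Lemma \ref{ibp}, the trace of $\theta(|C|)$ is half the trace of $\theta(\widehat C)$. It is thus convex in $C$ and decreases under conditional expectations. Since $(\id\otimes\tau^{op})\,dv_r=v_r-\tau(X)$ and $Z_0=\int_0^1(v_r-\tau(X))\,dr$, we get
\[
\dT(X)\ge\frac12\int_0^1\tau\,\theta\Big(\frac{|v_r-\tau(X)|}{\sqrt8}\Big)dr\ge\frac12\,\tau\,\theta\Big(\frac{|Z_0|}{\sqrt8}\Big).
\]
We conclude with $\theta(x)\ge\frac\pi4\min(x^2,x)$ for $x\ge0$, and $\pi/64>1/21$.
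\end{proof}

\begin{rem}
The microstates entropy satisfies $\chi\le\chi^*$ \cite{BCG03}, so Theorem \ref{talagrand} also holds with $\chi$ in place of $\chi^*$. The two entropies can differ (see \cite{Jek26}), and we make no claim about the microstates LSI.
\end{rem}

\section{One-dimensional case}

Let $x$ have a compactly supported law $\mu$ with density $h\in L^3$, and let $s$ be a standard semicircular element. By \cite{Voi98},
\begin{equation}\label{oned}
\begin{gathered}
\xi(x)=2\,\mathrm{p.v.}\!\int\frac{\mu(dy)}{x-y},\qquad\Phi^*(x)=\frac{4\pi^2}3\int h^3,\\
\chi^*(x)-\chi^*(s)=\iint\log|x-y|\,\mu(dx)\mu(dy)+\frac14 .
\end{gathered}
\end{equation}
With \eqref{deficit}, Theorem \ref{main} becomes an inequality for the logarithmic energy.

\begin{cor}
For such a measure $\mu$, and with $v(x)=x-\xi(x)$,
\[
\frac{4\pi^2}3\int h^3+2\iint\log|x-y|\,\mu(dx)\mu(dy)-\frac12\ge\iint\log\Big(1+\frac{(v(x)-v(y))^2}{8e}\Big)\mu(dx)\mu(dy).
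\]
\end{cor}

\section{Examples and optimality of the costs}

For a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$, consider the inequalities
\begin{align}
\dLS(X)&\ge\tau_2\,\phi(|d(X-\Xi)|),\tag{A}\\
\dLS(X)&\ge\inf_S\tau_2\,\phi(|d(X-S)|),\tag{B}\\
\dT(X)&\ge\inf_S\tau\,\phi(|X-\tau(X)-S|).\tag{C}
\end{align}
The infima run over semicircular tuples in all tracial extensions of $W^*(X)$. We call $X$ \emph{isotropic} if it is centered and has identity covariance.

\begin{thm}\label{sharp}
Fix $n\ge1$ and $\delta_0>0$. All $n$-tuples below are assumed to have finite free Fisher information.
\begin{itemize}
\item[(i)] If \textup{(A)} or \textup{(B)} holds for all isotropic $X$ with $\dLS(X)\le\delta_0$, then $\phi(r)\le2\log(r+9)$ for all $r$.
\item[(ii)] If \textup{(C)} holds for all $X$, then $\phi(r)\le2r+10$ for all $r$.
\item[(iii)] If \textup{(A)}, \textup{(B)} or \textup{(C)} holds for all $X$, then $\liminf_{r\to0}\phi(r)/r^2\le12$.
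\end{itemize}
\end{thm}

\begin{proof}
Appending free semicircular coordinates to a single variable does not change $H$ or $I$, and does not decrease $W_2$. Also $|dZ|^2\ge(dz_1)^2$ and $|Z|^2\ge z_1^2$. It therefore suffices to treat $n=1$.

For $0<\epsilon<1$ and $R\ge8$, let $x$ have density
\[
h(y)=\frac1{2\pi}\sqrt{\big(4(1-\epsilon)-y^2\big)_+}+\frac1{2\pi}\sqrt{\big(4\epsilon-(y-R)^2\big)_+}.
\]
This is a mixture of two semicircle laws, each with variance equal to its weight. Let $p$ be the spectral projection of the right-hand piece, and put $\eta=2\epsilon(1-\epsilon)$. Then $\tau(p)=\epsilon$ and $\|x-Rp\|\le2$, and $|dp|$ is a projection of trace $\eta$. From \eqref{oned},
\[
\Phi^*(x)=1-\eta,\qquad\|\xi\|\le2+\frac2{R-4},
\]
and
\[
\chi^*(x)-\chi^*(s)=\frac\eta4+\frac{(1-\epsilon)^2}2\log(1-\epsilon)+\frac{\epsilon^2}2\log\epsilon+\eta\ell .
\]
Here $\ell$ is the mean of $\log|y-y'|$ when $y$ and $y'$ are drawn independently from the two pieces. We have $\log(R-4)\le\ell\le\log R$, the upper bound by Jensen's inequality. Thus \eqref{deficit} gives
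\begin{equation}\label{two}
\dLS(x)\le2\eta\log R .
\end{equation}

(i) Fix $R=r+9$ and let $\epsilon\to0$. The variance of $x$ is $\sigma^2=1-\eta+\eta R^2/2\ge1$, and $\tilde x=(x-\epsilon R)/\sigma$ is isotropic. By \eqref{deficit} and (V3),
\[
\dLS(\tilde x)=\dLS(x)+(\sigma^2-1)\Phi^*(x)-\log\sigma^2\le2\eta\log R+O(\eta^2).
\]
Let $z$ be either $\tilde x-\sigma\xi$, or $\tilde x-s$ for an arbitrary standard semicircular $s$. For small $\epsilon$ we have $\|z-Rp\|\le9/2$, so $\|dz-R\,dp\|\le9$. Hence the spectral projection of $|dz|$ for $[R-9,\infty)$ has trace at least $\eta$. Either hypothesis then gives $\eta\phi(r)\le2\eta\log R+O(\eta^2)$. Divide by $\eta$ and pass to the limit.

(ii) Take $\epsilon=1/2$ and $R=2r+8$. Then $\chi^*(x)\ge\chi^*(s)$, by the lower bound on $\ell$. In every coupling, $\tau(xs)\le\|x-R/2\|_2\le R/2+2$. So
\[
\dT(x)=2\sup\tau(xs)-2-2\big(\chi^*(x)-\chi^*(s)\big)\le R+2 .
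\]
On the other hand, $x-\tau(x)-s$ is within $4$ of $R(p-\frac12)$ in norm. Thus $|x-\tau(x)-s|\ge r$, and $\phi(r)\le R+2$.

(iii) Now let $x$ be a centered semicircular element of variance $(1+a)^2$, with $0<a\le1/2$. Then
\[
\dLS(x)=(1+a)^{-2}-1+2\log(1+a)\le2a^2,\qquad\dT(x)=2a-2\log(1+a)\le a^2 .
\]
If $z=x-\xi$, or if $z=x-s$ in any coupling, then $\|z\|\le5$ and $\tau(zx)\ge a(1+a)$. Since $\|x\|=2(1+a)$ and $z$ is centered, $\|dz\|_1\ge\|z\|_1\ge a/2$. So each hypothesis provides an operator $y\in\{z,dz\}$ with $\|y\|\le10$ and $\|y\|_1\ge a/2$, for which $\phi(|y|)$ has trace at most $3a^2$. Suppose that $\phi(r)\ge Kr^2$ on $[0,r_0]$. Splitting the spectrum of $|y|$ at $r_0$ gives
\[
\frac a2\le a\sqrt{3/K}+\frac{30a^2}{Kr_0^2}.
\]
Letting $a\to0$ yields $K\le12$.
\end{proof}

\begin{rem}
The logarithm in Corollary \ref{simple} is also necessary. For $\epsilon=1/2$, \eqref{two} gives $\dLS(x)\le\log R$. For every $s$ and $b$, however, $|x-s-b|\ge R/2-4$ on a spectral projection of trace at least $1/2$.
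\end{rem}

The examples above have large operator norm. Our last example shows that a uniform bound on all one-dimensional marginals does not give dimension-free stability in $W_2$. The squared distance can still be exponentially large in the deficit.

\begin{prop}
For every $n=k^2$ with $k\ge64$, there is an $n$-tuple $X$ such that $\|\sum_j\alpha_jx_j\|\le3$ for all unit vectors $\alpha\in\R^n$, and
\[
\dLS(X)\le64+2\log n,\qquad W_2\big(X-\tau(X),S\big)^2\ge(n^{1/4}-5)^2 .
\]
\end{prop}

\begin{proof}
Embed $M_k(\C)$ unitally in $M$. Let $e=(e_j)$ be a basis of its self-adjoint part, orthonormal for $\Tr$. Take $S$ free from $M_k(\C)$ and set $X=e+S$. The norm bound is immediate, and $\Phi^*(X)\le n$ by (V2).

Let $\varepsilon(u)$ be the squared $L^2$ distance from $e$ to $W^*(\sqrt u\,e+S)^n$. By (V2), $\Phi^*(\sqrt u\,e+S)=n-u\,\varepsilon(u)$. The definition of $\chi^*$ and \eqref{deficit} then give
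\[
\dLS(X)\le2\big(\chi^*(X)-\chi^*(S)\big)=\int_0^1\varepsilon(u)\,du .
\]

For a tuple $Z$ write $\mathbf Z=\sum_j\bar e_j\otimes z_j\in M_k(\C)\otimes M$, where the bar is entrywise conjugation. For the normalized trace, $\|Z\|_2^2=k\|\mathbf Z\|_2^2$. We have $\mathbf e=kP$ for a projection $P$ of trace $k^{-2}$. Since $\sum_je_j^2=k$, the Fock space model shows that $\|\mathbf S\|\le2\sqrt k$ for any semicircular tuple. For our $S$, freeness gives $\|\mathbf SP\|_2^2=k\|P\|_2^2$.

Suppose $a=\sqrt{uk}\ge8$. The operator $G=aP+\mathbf S/\sqrt k$ lies in $M_k(\C)\otimes W^*(\sqrt u\,e+S)$. Its spectrum is contained in $[-2,2]\cup[a-2,a+2]$, and its spectral projection $Q$ for the second interval has the same trace as $P$. From $(G-a)(1-Q)P=(1-Q)\mathbf SP/\sqrt k$ we get
\[
\|P-Q\|_2^2=2\|(1-Q)P\|_2^2\le\frac2{k^2(a-2)^2}.
\]
Using $kQ$ to approximate $\mathbf e$, we find $\varepsilon(u)\le2k/(a-2)^2\le4/u$. For $u\le64/k$ we use $\varepsilon(u)\le\|e\|_2^2=k$. Hence $\dLS(X)\le64+4\log k$.

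Finally, let $Z=X-\tau(X)-S'$, where $S'$ is any semicircular tuple. Since $\sum_j\tau(e_j)\bar e_j=1/k$, we have $\|\mathbf Z-kP\|\le4\sqrt k+1/k\le5\sqrt k$. So $\|Z\|_2^2\ge k\|\mathbf ZP\|_2^2\ge(\sqrt k-5)^2$.
\end{proof}

\end{document}
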